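# Sequential Signal Detection with Shared Means and Arbitrary Gaussian Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential identification of signals among $K$ independent data streams, where all signals share one unknown mean and all noises share another. We drop the assumption of independence over time. Each stream carries an additive Gaussian disturbance whose covariance is common to the streams but otherwise arbitrary and unknown. Without shared means, arbitrarily small familywise error rates are then unattainable. With shared means and $K\ge3$, we give a test that controls both familywise error rates under every covariance.

We also determine the optimal expected sample size, in a local minimax sense, when both signals and noises are present and the levels satisfy $\alpha,\beta\le 1/(3K)$. For stationary short-memory disturbances it is given by the i.i.d. formula with $|\log\alpha|$ replaced by $\frac{K-2}{2}(\alpha^{-2/(K-2)}-1)$, and likewise for $\beta$. This holds up to constants independent of $K,\alpha,\beta$, and to first order when $K\to\infty$ with $\log K=o(|\log\alpha|\wedge|\log\beta|)$. The same test is order-optimal under power-law long memory. For general compact structures on the means, we show that detection at arbitrarily small levels is possible if and only if the structure has Lebesgue measure zero.

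**Index Terms.** Asymptotic optimality, long memory, sequential multiple testing, serial correlation, structured hypotheses.

## I. Introduction

Sensor networks, spectrum sensing and the monitoring of parallel production lines all require deciding, as data arrive, which of several streams carry a signal. Asymptotically optimal procedures for this sequential multiple testing problem are known for simple hypotheses [2], for composite hypotheses [3], for more than two hypotheses [4], and to second order [5]. Xing, Chaudhuri and Chen [1] studied a model, also considered in [6], in which the signals share one unknown parameter and the noises share another. For fixed $K$ and error levels $\alpha,\beta\to0$, they found the optimal expected sample size to be asymptotic to
$$\max\{|\log\beta|/I^0(\theta),\ |\log\alpha|/I^1(\theta)\},\tag{1}$$
where the information numbers $I^0,I^1$ are at least as large as in the unstructured problem.

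Formula (1) concerns data that are i.i.d. over time. The classical extensions to dependent data [7] need a model for the dependence, and the nonparametric tests of [8] have asymptotic error guarantees. Some such restriction is unavoidable in a single stream, where a slowly varying disturbance cannot be told apart from a shift of the mean. Related impossibility results for fixed samples appear in [9], [10].

We show that the structure of [1] removes this obstacle. Slow disturbances acting independently on the streams are unlikely to leave their averages in two tight groups. Thus an assumption that improves a constant for i.i.d. data decides, under unknown serial correlation, whether the problem can be solved at all. We work with means observed in additive Gaussian disturbances that have a common covariance, and we obtain three results.

(i) For $K\ge 3$, one explicit test controls both familywise error rates under every covariance, stationary or not (Theorem IV.1).

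(ii) For stationary disturbances with power-law spectrum, this test is locally minimax up to constants independent of $K,\alpha,\beta$, provided that both classes are present and $\alpha,\beta\le1/(3K)$. Under short memory it is first-order optimal as $K\to\infty$ with $\log K=o(|\log\alpha|\wedge|\log\beta|)$ (Corollary IV.1). The optimum involves the constants of (1), but for fixed $K$ it is polynomial in $1/\alpha$ and $1/\beta$. We do not determine the exact constant for fixed $K$.

(iii) A compact structure on the means permits detection at arbitrarily small levels exactly when it has Lebesgue measure zero. When it has a well-defined codimension, that codimension determines the order of the sample size. This also holds when the errors must be controlled for all log-concave disturbances (Theorem A.1).

Several ingredients are borrowed. Studentizing across independent groups is the fixed-sample method of Ibragimov and Müller [11], the closest precedent for our test. Conditioning on rotation-invariant statistics follows Läuter [12], and spending the error level over time follows Lan and DeMets [13]. Our lower bound averages over a neighborhood, in the spirit of Rissanen [14]. We know of no earlier determination of the optimal expected sample size in this setting.

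The extension in (iii), the proofs and the supporting lemmas are in the appendices.

## II. Problem formulation

Let $K\ge3$ and $r\equiv K-2$. We observe
$$X_k(n)=\theta_k+\varepsilon_k(n),\qquad k\in[K],\ n\ge1.$$
The *disturbances* $\varepsilon_1,\dots,\varepsilon_K$ are independent copies of a centered Gaussian sequence with covariance function $\Sigma$. Nothing is known about $\Sigma$.

For a given $\delta>0$, stream $k$ is a *signal* if $\theta_k\ge\delta$ and a *noise* if $\theta_k\le-\delta$. For $A\subseteq[K]$, let
$$\mathcal S_A\equiv\{\theta^1\mathbf 1_A+\theta^0\mathbf 1_{A^c}:\ \theta^1\ge\delta,\ \theta^0\le-\delta\},\qquad W_A\equiv\operatorname{span}(\mathbf 1_A,\mathbf 1_{A^c}).$$
We assume that $\theta\in\mathcal S\equiv\bigcup_A\mathcal S_A$, and write $A(\theta)$ for the set of signals.

A test $(T,D)$ consists of a stopping time $T\ge1$ for the data filtration $\{\mathcal F(n)\}$ and an $\mathcal F(T)$-measurable set $D\subseteq[K]$. Let $\Delta(\alpha,\beta)$ be the family of tests such that, **for every $\theta\in\mathcal S$ and every $\Sigma$**,
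$$\mathrm P_{\theta,\Sigma}(T<\infty,\ D\setminus A(\theta)\ne\emptyset)\le\alpha,\qquad \mathrm P_{\theta,\Sigma}(T<\infty,\ A(\theta)\setminus D\ne\emptyset)\le\beta.$$

We cannot also demand termination under every $\Sigma$ when $\alpha,\beta<1/3$. Indeed, adding to each stream an independent time-constant $N(0,\tau^2)$ variable makes any two values of $\theta$ indistinguishable as $\tau\to\infty$.

We therefore evaluate the sample size at a fixed, well-behaved $\Sigma$, which we suppress in the notation. With $\|\cdot\|$ the Euclidean norm, our benchmark is
$$\mathcal L_\theta(\alpha,\beta)\equiv\inf_{(T,D)\in\Delta(\alpha,\beta)}\ \sup_{\vartheta\in\mathcal N(\theta)}\mathrm E_\vartheta[T],\qquad \mathcal N(\theta)\equiv\{\vartheta\in\mathcal S_{A(\theta)}:\|\vartheta-\theta\|\le1/K\}.$$
The tests in this infimum may be tailored to both $\theta$ and $\Sigma$.

## III. Universal lower bound

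### A. Notations and assumptions

We call the disturbance *regular of index* $h\in(0,2)$ if it is stationary and its spectral density $f$ on $[-\pi,\pi]$ is such that $f(\lambda)|\lambda|^{1-h}$ is bounded away from $0$ and $\infty$. Fractional Gaussian noise with Hurst index $1-h/2$ is an example, and $h<1$ is long memory.

We say that the disturbance has *short memory* if $f$ is continuous and positive. Then $h=1$, and we set $\sigma^2\equiv2\pi f(0)$. This covers all stationary invertible ARMA processes.

Let $\mathcal B^0(A)\equiv\{B:B\setminus A\ne\emptyset\}$ and $\mathcal B^1(A)\equiv\{B:A\setminus B\neq\emptyset\}$. Declaring $A$ is a type-II error if the true set is in $\mathcal B^0(A)$, and a type-I error if it is in $\mathcal B^1(A)$. Put
$$I^i(\theta)\equiv\min_{B\in\mathcal B^i(A(\theta))}\tfrac12\operatorname{dist}(\theta,\mathcal S_B)^2,\qquad i\in\{0,1\},$$
with $\min\emptyset=\infty$. These are the constants of [1] for unit-variance Gaussian data.

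Write $\gamma_0\equiv\beta$, $\gamma_1\equiv\alpha$ and $L_i\equiv|\log\gamma_i|$. Define
$$\Psi(x)\equiv\frac r2\left(e^{2x/r}-1\right),\qquad u^*\equiv\max_{i\in\{0,1\}}\frac{\Psi(L_i)}{I^i(\theta)}.$$
We will use $\Psi(x)\ge x$ and
$$\Psi(x+y)=e^{2y/r}\Psi(x)+\Psi(y)\le e^{2y/r}\{\Psi(x)+y\},\qquad y\ge0.\tag{2}$$

In the sample size results we assume
$$\max_k|\theta_k|\le M,\qquad \alpha,\beta\le1/(3K),\tag{3}$$
where $M$ is not known to the test. Under (3), each finite $I^i(\theta)$ lies in $[2\delta^2,2M^2]$.

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\delta,M,f$ unless stated otherwise. The *many-stream limit* is any sequence of problems satisfying (3), with $\delta,M,f$ fixed, along which $K\to\infty$ and $\log K=o(L_0\wedge L_1)$. It allows the levels to decay arbitrarily fast and the number of signals to vary freely.

### B. Universal lower bound

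**Theorem III.1.** *Assume (3) and $\emptyset\ne A(\theta)\ne[K]$.*

*(i) If the disturbance is regular of index $h$, then $\mathcal L_\theta(\alpha,\beta)\ge c\,(u^*)^{1/h}$.*

*(ii) If it has short memory, then $\mathcal L_\theta(\alpha,\beta)\ge(1-o(1))\,\sigma^2u^*$ in the many-stream limit.*

### C. Comparison

The exponent $K-2$ has a geometric explanation. Under white disturbances, $n$ observations locate the mean vector to within about $n^{-1/2}$. A time-constant Gaussian component can carry a wrong mean vector to within that distance of the plane $W_A$. Since $W_A$ has codimension $K-2$, this happens with probability of order $n^{-(K-2)/2}$, and the test cannot notice it.

**Remark 1.** The lower bound needs very little dependence. On any finite horizon, white noise plus a time-constant component is a total variation limit of white noise plus an AR(1) process, and the latter sum is ARMA(1,1). So, at a white disturbance, Theorem III.1 applies even to tests whose errors are controlled only over stationary Gaussian ARMA(1,1) processes.

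**Remark 2.** The neighborhood in $\mathcal L_\theta$ cannot be removed. For fixed $K$ and $\alpha=\beta$, apply the construction in the proof of Theorem A.1 to the single point $\theta$. It gives a test in $\Delta(\alpha,\alpha)$ with $\mathrm E_\theta[T]=O(\alpha^{-2/(hK)})$ at that point. The two unknown means account for the difference between $K$ and $K-2$.

## IV. The proposed test

### A. Notations

Let $\bar X(n)\in\mathbb R^K$ be the vector of sample means, and let $\hat A(n)\equiv\{k:\bar X_k(n)\ge0\}$. For $i\in\{0,1\}$, define
$$p^i(n)\equiv\max_{B\in\mathcal B^i(\hat A(n))}K\binom{K}{|\hat A(n)\triangle B|}\left(\frac{\operatorname{dist}(\bar X(n),W_{\hat A(n)})}{\operatorname{dist}(\bar X(n),\mathcal S_B)}\right)^{r},$$
with $\max\emptyset=0$. The denominator is at least $\delta$.

The data are examined at the times $n_j\equiv2\lceil(1+1/K)^j\rceil$, $j\ge0$. Let
$$H_j\equiv\|\bar X(n_j)-\bar X(n_j/2)\|^2,\qquad j_\gamma\equiv\inf\{j:H_j\le K^2/\Psi(|\log\gamma|)\}.$$
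Set $w_j(\gamma)\equiv0$ for $j<j_\gamma$, and otherwise
$$w_j(\gamma)\equiv\frac{1}{(j-j_\gamma+1)(j-j_\gamma+2)}.$$
Then $\sum_jw_j(\gamma)\le1$ on every sample path.

### B. Description

The test is
$$\hat T\equiv\inf\{n_j:\ p^0(n_j)\le\beta\,w_j(\beta)\ \text{ and }\ p^1(n_j)\le\alpha\,w_j(\alpha)\},\qquad\hat D\equiv\hat A(\hat T).\tag{4}$$
It stops when the sample means fit the estimated two-group pattern far better than any competing pattern. The weights save the error budget until the sample means have nearly settled. This is how the test adapts to the unknown index $h$.

**Remark 3.** Fix the numbers of streams moved out of and into $\hat A(n)$. By an exchange argument, the nearest $\mathcal S_B$ is obtained by moving the smallest sample means out and the largest ones in. With sorting and prefix sums, each evaluation of $p^0,p^1$ takes $O(K^2)$ operations.

### C. Error control

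**Theorem IV.1.** *For all $K\ge3$ and $\alpha,\beta\in(0,1)$, we have $(\hat T,\hat D)\in\Delta(\alpha,\beta)$.*

The proof uses only that the law of the disturbances is invariant under rotations of $\mathbb R^K$. The error bounds therefore also hold when $\Sigma$ is random and the disturbances are conditionally independent and Gaussian given $\Sigma$, as with a common stochastic volatility.

### D. Asymptotic upper bound and asymptotic optimality

**Theorem IV.2.** *Assume (3), and let $\theta\in\mathcal S$.*

*(i) If the disturbance is regular of index $h$, then $\mathrm E_\theta[\hat T]\le C\,(u^*)^{1/h}$.*

*(ii) If it has short memory, then $\mathrm E_\theta[\hat T]\le(1+o(1))\,\sigma^2u^*$ in the many-stream limit.*

**Corollary IV.1.** *Assume (3) and $\emptyset\ne A(\theta)\ne[K]$. If the disturbance is regular of index $h$, then, uniformly in $K,\theta,\alpha,\beta$,*
$$\sup_{\vartheta\in\mathcal N(\theta)}\mathrm E_\vartheta[\hat T]\ \asymp\ \mathcal L_\theta(\alpha,\beta)\ \asymp\ (u^*)^{1/h}.$$
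*If it has short memory, then in the many-stream limit*
$$\sup_{\vartheta\in\mathcal N(\theta)}\mathrm E_\vartheta[\hat T]\ \sim\ \mathcal L_\theta(\alpha,\beta)\ \sim\ \sigma^2\,\frac{K-2}{2}\max\left\{\frac{\beta^{-2/(K-2)}-1}{I^0(\theta)},\ \frac{\alpha^{-2/(K-2)}-1}{I^1(\theta)}\right\}.$$

For fixed $K$, the optimum thus has order $(\alpha\wedge\beta)^{-2/(h(K-2))}$. At the other extreme, suppose that $L_0\vee L_1=o(K)$ in the many-stream limit. Then $u^*$ is asymptotic to (1). For white disturbances of unit variance, the test then attains the i.i.d. lower bound of [1], so protection against all Gaussian serial correlation is free to first order.

## V. Numerical illustration

The table gives $\Psi(|\log\alpha|)/|\log\alpha|$, the factor by which the new formula exceeds (1) when $\alpha=\beta$. The entries are evaluations of the formula, not simulations. For small $K$, our results determine the optimum only up to a constant.

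| | $K=6$ | $K=10$ | $K=22$ | $K=102$ |
|---|---|---|---|---|
| $\alpha=10^{-4}$ | 21.5 | 3.91 | 1.64 | 1.10 |
| $\alpha=10^{-10}$ | 8686 | 54.8 | 3.91 | 1.27 |

## VI. Future directions

The exact constant for fixed $K$ remains open, as does the first-order optimum when $|\log\alpha|=O(\log K)$. It would also be useful to let signals and noises have different covariances. Active sampling raises a new difficulty here, because the argument relies on the streams being observed at the same times.

## Appendix A. Extension to other structures and disturbances

Fix $K\ge1$. Let $S_1,\dots,S_m\subset\mathbb R^K$, $m\ge2$, be disjoint nonempty compact sets. The task is to identify the set that contains $\theta$. Let $v_l(\epsilon)$ be the volume of the closed $\epsilon$-neighborhood of $S_l$.

The disturbances are independent copies of a centered sequence from a class $\mathcal C$. This class is either all Gaussian sequences or all sequences with log-concave finite-dimensional laws. A test is *$\alpha$-valid* if $\mathrm P(T<\infty,D\ne l)\le\alpha$ for every $l$, every $\theta\in S_l$ and every disturbance in $\mathcal C$.

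**Theorem A.1.** *Evaluate termination and sample size at a fixed Gaussian disturbance that is regular of index $h$. Constants may depend on $K$, the sets and this disturbance.*

*(i) There is, for every $\alpha>0$, an $\alpha$-valid test that terminates almost surely at each $\theta\in\bigcup_lS_l$ if and only if every $S_l$ has Lebesgue measure zero.*

*(ii) Suppose that $v_l(\epsilon)\asymp\epsilon^{r_l}$ on $(0,1]$ with $r_l>0$ for every $l$, and let $\alpha\le1/4$. Every $\alpha$-valid test satisfies*
$$\sup_{\theta\in S_l}\mathrm E_\theta[T]\ge c\,\alpha^{-2/(hr_l)}\quad\text{for all }l.$$
*One $\alpha$-valid test, designed for the given $h$, attains these orders for all $l$ simultaneously.*

Applied to boxes, part (i) shows that the unstructured problem cannot be solved at sufficiently small levels. The same is true of the shared-mean problem with $K=2$.

Part (ii) covers any number of classes, fewer than $K$, whose shared means lie in disjoint compact intervals of positive length. A configuration with $s$ occupied classes has $r_l=K-s$. In particular, with bounded means, the all-signal and all-noise configurations excluded from Corollary IV.1 have exponent $K-1$ in place of $K-2$.

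Some restriction on the shape of the disturbance is necessary. Let all means equal $\theta^0$, and add to each stream an independent time-constant variable that is uniform on $\{0,\pm(\theta^1-\theta^0)\}$. This reproduces any prescribed set of signals with probability $3^{-K}$, so the error level cannot be made arbitrarily small.

## Appendix B. Proofs

Let $\bar\varepsilon(n)\equiv\bar X(n)-\theta$ and $V_n\equiv\operatorname{Var}\bar\varepsilon_1(n)$. Let $J_n\equiv\mathbf 1^\top\Sigma_n^{-1}\mathbf 1$, where $\Sigma_n$ is the covariance matrix of the first $n$ terms of the disturbance. The sequence $J_n$ is nondecreasing.

### Proof of Theorem III.1

Take a test in $\Delta(\alpha,\beta)$ with $E\equiv\sup_{\vartheta\in\mathcal N(\theta)}\mathrm E_\vartheta[T]<\infty$, and write $A=A(\theta)$.

(i) Let $n=\lceil4E\rceil\le5E$. By Markov's inequality, on $\mathcal N(\theta)$,
$$\mathrm P_\vartheta(T\le n,D=A)\ge3/4-2/9\ge1/2.$$
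Apply Lemma C.3 with $p_0=1/2$. Fix $i$ and write $L=L_i\ge\log9$. The number $y$ in that lemma is at most $C_1r$ for a constant $C_1$.

If $L\ge2C_1r$, then (8) gives $J_n\ge c\Psi(L-C_1r)\ge c'\Psi(L)$. If $L<2C_1r$, then $\Psi(L)\le e^{4C_1}L$ by (2), while (7) gives $J_n\ge c(L-\log4)\ge cL/3$.

In both cases $J_n\ge c\Psi(L_i)$, so $J_n\ge cu^*$. Lemma C.1 gives $J_n\le Cn^h$, which proves (i).

(ii) Fix $\eta\in(0,1)$ and let $n=\lceil(1+\eta)E\rceil$. Since $\alpha,\beta\to0$, Lemma C.3 eventually applies with $p_0=\eta/4$. In the many-stream limit $y=o(r\wedge L_i)$, so (2) gives $\Psi(L_i-y)\sim\Psi(L_i)$.

By (8), $J_n\ge(1-o(1))u^*$. Hence $n\to\infty$, and $J_n\sim n/\sigma^2$ by Lemma C.1. Letting $\eta\to0$ completes the proof. ∎

### Proof of Theorem IV.1

We first record a fact about a uniform point $U$ on the unit sphere of $\mathbb R^K$. The squared norm of its projection onto an $r$-dimensional subspace is $\mathrm{Beta}(r/2,1)$. Hence the projection is uniform on the unit ball of that subspace, as in Archimedes' theorem. Consequently, for every affine subspace $W$ of dimension at most two,
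$$\mathrm P(\operatorname{dist}(U,W)\le\rho)\le\rho^r,\qquad\rho\ge0.\tag{5}$$

Fix $\Sigma$ and $\theta\in\mathcal S_B$. Let $O$ be a Haar-distributed orthogonal matrix independent of the disturbances. The vector sequence $\{O\varepsilon(n)\}$ has the same law as $\{\varepsilon(n)\}$. We may therefore generate the data as $\theta+O\varepsilon(n)$ and condition on $\varepsilon$.

The statistics $H_j$ depend on neither $\theta$ nor $O$. So all the weights $w_j(\alpha)$ and the radii $R_j\equiv\|\bar X(n_j)-\theta\|$ are now fixed, and $\bar X(n_j)$ is uniform on the sphere of radius $R_j$ about $\theta$.

Suppose that the test makes a type-I error. Then, for some $j$ and some $A$ with $A\setminus B\ne\emptyset$, we have $\hat A(n_j)=A$ and $p^1(n_j)\le\alpha w_j(\alpha)$. Here $R_j>0$, since otherwise $\hat A(n_j)=B$. Because $B\in\mathcal B^1(A)$ and $\operatorname{dist}(\bar X(n_j),\mathcal S_B)\le R_j$,
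$$\left(\frac{\operatorname{dist}(\bar X(n_j),W_A)}{R_j}\right)^r\le\frac{\alpha\,w_j(\alpha)}{K\binom K{|A\triangle B|}}.$$
By (5), the conditional probability of this inequality is at most its right side. The factors $1/\{K\binom K{|A\triangle B|}\}$ sum to one over $A\ne B$, and $\sum_jw_j(\alpha)\le1$. Thus the type-I error probability is at most $\alpha$. The argument for type II is the same. ∎

### Proof of Theorem IV.2

Put $n^*=(u^*)^{1/h}$, which is at least $c$. For $xn^*\ge2$, let $j$ be the last index with $n_j\le xn^*$. Then
$$n_j\ge\frac{xn^*-2}{1+1/K}.$$
The event $\{\hat T>xn^*\}$ is contained in the union of the events $F^i_j$ of Lemma C.4, over those $i$ with $I^i(\theta)<\infty$. The corresponding values of $t$ in that lemma satisfy $t\ge1/(V_{n_j}u^*)$.

For all $x$ above a constant, Lemma C.1 gives $t\ge cx^h$. By Lemma C.4(a),
$$\mathrm P_\theta(\hat T>xn^*)\le C\exp(-cx^{h/16}).\tag{6}$$
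Integrating over $x$ proves (i).

For (ii), we have $h=1$ and $u^*\to\infty$. Fix $x>\sigma^2$. Then $t\ge(1-o(1))x/\sigma^2$. Along subsequences where $t$ is bounded, Lemma C.4(b) gives $\mathrm P_\theta(F^i_j)\to0$. Along those where $t\to\infty$, Lemma C.4(a) gives the same.

Thus $\mathrm P_\theta(\hat T>xu^*)\to0$ for every $x>\sigma^2$. Dominated convergence, justified by (6), yields $\limsup\mathrm E_\theta[\hat T]/u^*\le\sigma^2$. ∎

### Proof of Corollary IV.1

On $\mathcal S_{A(\theta)}$, the function $\sqrt{2I^i(\cdot)}$ is 1-Lipschitz and at least $2\delta$. So $I^i(\vartheta)/I^i(\theta)$ is bounded above and below on $\mathcal N(\theta)$, and it tends to one uniformly as $K\to\infty$. Apply Theorem IV.2 with $M+1$ in place of $M$, and combine it with Theorems III.1 and IV.1. ∎

### Proof of Theorem A.1

*Lower bounds.* Fix $l$ and a point $\theta'$ in another set. Let $F\subseteq\{T<\infty,D=l\}$. The $N(\theta',\mathrm I)$ density is bounded below on the 1-neighborhood $S_l^1$ of $S_l$. By Lemma C.2 with $\tau=1$,
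$$\alpha\ge c\int_{S^1_l}\mathrm P_\mu(F)\,d\mu.$$
If the test terminates on $S_l$, take $F=\{T<\infty,D=l\}$. Then $\alpha\ge c(1-\alpha)\operatorname{Vol}(S_l)$, which proves necessity in (i).

For (ii), let $n=\lceil4\sup_{S_l}\mathrm E_\theta[T]\rceil$, which we may assume finite. Take $F=\{T\le n,D=l\}$, so that $\mathrm P_\theta(F)\ge1/2$ on $S_l$. By Lemma C.2, $\mathrm P_\mu(F)\ge1/(4e)$ whenever $\mu$ is within $\epsilon=1\wedge J_n^{-1/2}$ of $S_l$. Hence $\alpha\ge c\,v_l(\epsilon)\ge c'n^{-hr_l/2}$, as required.

*Upper bounds.* There are universal $a,b>0$ such that every log-concave density on $\mathbb R$ with mean zero and variance one is at most $ae^{-b|x|}$ [17]. Linear images of log-concave laws are log-concave. So, for every disturbance in $\mathcal C$, either $\bar X(n)=\theta$ almost surely, or $\bar X(n)$ has a density bounded at $x$ by
$$\sup_{\tau>0}\,(a/\tau)^Ke^{-b\|x-\theta\|/\tau}=C\|x-\theta\|^{-K}.$$

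Let $g$ be the smallest distance between two of the sets. Given times $n_{l,j}$ and radii $\epsilon_{l,j}\le g/2$, stop at the first time $n_{l,j}$ with $\operatorname{dist}(\bar X(n_{l,j}),S_l)\le\epsilon_{l,j}$, and declare such an $l$. By the density bound, the error probability is at most $C\sum_{l,j}v_l(\epsilon_{l,j})$.

For (i), compactness gives $v_l(\epsilon)\downarrow\operatorname{Vol}(S_l)=0$. Choose the radii so that the error bound is at most $\alpha$. Then choose increasing times with $V_{n_{l,j}}/\epsilon_{l,j}^2\to0$. The test terminates almost surely on each $S_l$.

For (ii), take
$$n_{l,j}=\lceil2^j\alpha^{-2/(hr_l)}\rceil,\qquad\epsilon_{l,j}=c_0\,\alpha^{1/r_l}2^{-jh/4},\qquad j\ge0.$$
The error bound is at most $\alpha$ for a sufficiently small constant $c_0$. For $\theta\in S_l$, Lemma C.1 gives $\mathrm P_\theta(T>n_{l,j})\le\mathrm P(\chi^2_K>c2^{jh/2})$. Therefore
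$$\mathrm E_\theta[T]\le n_{l,0}+\sum_jn_{l,j+1}\mathrm P_\theta(T>n_{l,j})\le C\alpha^{-2/(hr_l)}.\qquad∎$$

## Appendix C. Supporting lemmas

**Lemma C.1.** *For a regular disturbance of index $h$,*
$$V_n\asymp\operatorname{Var}\{\bar\varepsilon_1(2n)-\bar\varepsilon_1(n)\}\asymp1/J_n\asymp n^{-h}.$$
*Under short memory, $nV_n\to\sigma^2$ and $n/J_n\to\sigma^2$.*

*Proof.* Spectral densities with bounded ratios give comparable variances to all linear combinations. For fractional Gaussian noise with Hurst index $1-h/2$, the first two quantities equal $n^{-h}$ and $(1-2^{-h})n^{-h}$.

The quantity $1/J_n$ is the variance of the best linear unbiased estimator of the mean. Adenstedt [15] showed that it has order $n^{-h}$ for the spectral density $|1-e^{i\lambda}|^{h-1}$.

For continuous positive $f$, the limit of $nV_n$ follows from Fejér's theorem. The limit of $n/J_n$ is Grenander's theorem [16] that the sample mean is then asymptotically efficient. ∎

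**Lemma C.2.** *Fix a regular disturbance, and let $\mathrm P_\mu$ be the law of the data with an arbitrary mean vector $\mu\in\mathbb R^K$.*

*(a) The mixture of $\mathrm P_\mu$ over $\mu\sim N(\theta',\tau^2\mathrm I)$ equals $\mathrm P_{\theta',\Sigma+\tau^2}$.*

*(b) On $\mathcal F(n)$, there is a sufficient statistic $\hat\mu\sim N(\mu,\mathrm I/J_n)$.*

*(c) For $F\in\mathcal F(n)$, we have $\mathrm P_\mu(F)^2\le\mathrm P_{\mu'}(F)\exp(J_n\|\mu-\mu'\|^2)$.*

*Proof.* For (a), absorb $\mu_k-\theta'_k$ into the $k$th disturbance. For (b), take $\hat\mu_k=\mathbf 1^\top\Sigma_n^{-1}(X_k(1),\dots,X_k(n))^\top/J_n$. Part (c) is the Cauchy–Schwarz inequality, since the exponential is the second moment of the likelihood ratio. ∎

**Lemma C.3.** *Assume (3), a regular disturbance, and $\emptyset\ne A=A(\theta)\ne[K]$. Let $(T,D)\in\Delta(\alpha,\beta)$. Suppose that $F=\{T\le n,D=A\}$ satisfies $\mathrm P_\vartheta(F)\ge p_0>0$ for all $\vartheta\in\mathcal N(\theta)$. Fix $i$, and put $L=L_i$ and $d=\sqrt{2I^i(\theta)}$. Then*
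$$J_nd^2\ge L-2|\log p_0|,\tag{7}$$
$$\tfrac12J_n(d+1/K)^2\ge\Psi(L-y),\qquad y\equiv2\log K+C_{p_0}\big(1+\sqrt{r\wedge L}\big),\tag{8}$$
*where $C_{p_0}$ depends only on $p_0,\delta,M,f$.*

*Proof.* Choose $B\in\mathcal B^i(A)$ and $\theta'\in\mathcal S_B$ with $\|\theta-\theta'\|=d$. Under $\theta'$, the event $F$ has probability at most $e^{-L}$ for every covariance. Lemma C.2(c) gives (7).

For (8), write $J=J_n$ and set
$$\rho=d+1/K,\qquad\lambda=1+J\rho^2/r,\qquad x=\tfrac r2\log\lambda.$$
Then $\Psi(x)=J\rho^2/2$, so it suffices to show that $x\ge L-y$. We may assume that $x<L$.

By sufficiency, there is a function $\phi$ with values in $[0,1]$ such that $\mathrm P_\mu(F)=\mathrm E_\mu[\phi(\hat\mu)]$ for all $\mu$. Let $g_0$ be the $N(\theta',(\lambda/J)\mathrm I)$ density. Lemma C.2(a) with $\tau^2=\rho^2/r$ gives $\int\phi g_0\le e^{-L}$.

Now draw $\vartheta$ uniformly from $\mathcal N(\theta)$, and let $\hat\mu=\vartheta+Z/\sqrt J$ with $Z$ an independent standard Gaussian vector. Then $\mathrm E[\phi(\hat\mu)]\ge p_0$. The planar set $\mathcal N(\theta)$ contains a quarter disc, so its area is at least $\pi/(4K^2)$.

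Use the superscripts $\parallel$ and $\perp$ for the projections onto $W_A$ and its orthogonal complement. The density $g_1$ of $\hat\mu$ satisfies
$$g_1(z)\le\frac{4K^2}{\pi}\left(\frac J{2\pi}\right)^{r/2}e^{-J\|z^\perp\|^2/2}.$$
Also $\lambda/J\le1/J_1+\rho^2\le C$. Since $\lambda^{-r/2}=e^{-x}$, we obtain
$$\frac{g_0(\hat\mu)}{g_1(\hat\mu)}\ge\frac c{K^2}\,e^{-x+Y},\qquad Y\equiv\frac{\|Z^\perp\|^2}2-\frac{\|Z+\sqrt J(\vartheta-\theta')\|^2}{2\lambda}.$$

Let $\zeta=1-1/\lambda$. Because $J\|\vartheta-\theta'\|^2\le J\rho^2=r(\lambda-1)$,
$$Y\ge\frac\zeta2\left(\|Z^\perp\|^2-r\right)-\frac{\|Z^\parallel\|^2}2-\frac{\sqrt J}\lambda\langle Z,\vartheta-\theta'\rangle.$$
The three terms have expected absolute values at most $\sqrt{r\zeta}$, $1$ and $\sqrt{r\zeta}$. Moreover, $r\zeta\le r\wedge2x$. So the negative part of $Y$ has mean at most $\omega\equiv1+3\sqrt{r\wedge L}$.

Markov's inequality gives $\mathrm P(Y<-2\omega/p_0)\le p_0/2$. Therefore
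$$e^{-L}\ge\mathrm E\left[\phi(\hat\mu)\frac{g_0(\hat\mu)}{g_1(\hat\mu)}\right]\ge\frac{p_0}2\cdot\frac c{K^2}\,e^{-x-2\omega/p_0}.$$
Taking logarithms gives $x\ge L-y$. ∎

**Lemma C.4.** *Assume (3) and a regular disturbance. Let $A=A(\theta)$. Fix $j\ge0$ and an $i$ with $I\equiv I^i(\theta)<\infty$. Put $\gamma=\gamma_i$, $L=L_i$, and*
$$t\equiv\frac{I}{V_{n_j}\Psi(L)},\qquad F^i_j\equiv\{\hat A(n_j)\ne A\}\cup\{p^i(n_j)>\gamma w_j(\gamma)\}.$$

*(a) We have $\mathrm P_\theta(F^i_j)\le C\exp(-ct^{1/16})$.*

*(b) In the many-stream limit, $\mathrm P_\theta(F^i_j)\to0$ if $t$ stays in a compact subset of $(1,\infty)$.*

*Proof.* We may assume that $t\ge1$. Write $\bar X=\bar X(n_j)=\theta+Z/\sqrt u$, where $Z$ is standard Gaussian and
$$u=1/V_{n_j}=t\Psi(L)/I\ge ctL.$$
We use $\mathrm P(\chi^2_k>x)\le2^{k/2}e^{-x/4}$, and $\mathrm P(\chi^2_k\le x)\le x$ for $k\ge2$.

*Step 1: the error budget.* Each $H_l$ is distributed as $s_l\chi^2_K$, where $s_l\asymp n_l^{-h}$ by Lemma C.1. In particular, $s_j\Psi(L)\asymp1/t$. Hence
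$$\mathrm P(j_\gamma>j)\le\mathrm P(\chi^2_K>ctK^2)\le2^{K/2}e^{-ctK^2/4}.\tag{9}$$
For $l\le j$, we have $s_l\ge c\,s_je^{h(j-l)/(2K)}$. Put $j^*=K^2t^{1/16}$. A union bound gives
$$\mathrm P(j_\gamma\le j-j^*)\le\sum_{l\le j-j^*}\frac{K^2}{\Psi(L)s_l}\le CK^3t\,e^{-hKt^{1/16}/2}.\tag{10}$$
The right sides of (9) and (10) are at most $C\exp(-ct^{1/16})$ uniformly in $K$. They also vanish as $K\to\infty$, uniformly in $t\ge1$. Outside these two events, $w_j(\gamma)\ge1/\{2(j^*)^2\}$, so
$$\log\{K/w_j(\gamma)\}\le\ell\equiv\log(2K^5t^{1/8}).$$

*Step 2: the distances.* Fix $\eta\in(0,1/4]$. For $B\ne A$, let $q=|A\triangle B|$ and $d_B=\operatorname{dist}(\theta,\mathcal S_B)$, so that $d_B^2\ge4\delta^2q$. Let $z_B$ be the norm of the projection of $Z$ onto $W_A+W_B$, a space of dimension at most three. Define
$$G\equiv\Big\{\max_k|Z_k|<\delta\sqrt u,\ \text{ and }\ z_B\le\eta\sqrt u\,d_B\ \text{ for all }B\ne A\Big\}.$$
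A union bound gives $\mathrm P(G^c)\le2Ke^{-\delta^2u/2}+3\sum_{q\ge1}(Ke^{-\eta^2\delta^2u})^q$. Consequently,
$$\mathrm P(G^c)\le8Ke^{-\eta^2\delta^2u},\tag{11}$$
which is trivial when $Ke^{-\eta^2\delta^2u}>1/2$.

On $G$, we have $\hat A(n_j)=A$. For $\theta'\in\mathcal S_B$, the vector $\theta-\theta'$ lies in $W_A+W_B$ and has norm at least $d_B$. So, on $G$,
$$u\|\bar X-\theta'\|^2\ge\|Z\|^2-2\sqrt u\,z_B\|\theta-\theta'\|+u\|\theta-\theta'\|^2\ge\|Z\|^2+(1-2\eta)u\,d_B^2.$$
Also $u\operatorname{dist}(\bar X,W_A)^2\le\|Z\|^2$. Thus, for any $\kappa>0$, on $G\cap\{\|Z\|^2\le\kappa r\}$,
$$\frac{\operatorname{dist}(\bar X,\mathcal S_B)^2}{\operatorname{dist}(\bar X,W_A)^2}\ge1+\frac{(1-2\eta)u\,d_B^2}{\kappa r}.$$
Let $b_q=\log\binom Kq$. On this event, and outside the events of Step 1, $F^i_j$ does not occur provided that
$$\frac{(1-2\eta)u}{\kappa}\ge\frac{\Psi(L+\ell+b_q)}{d_B^2/2}\qquad\text{for all }B\in\mathcal B^i(A).\tag{12}$$

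*Step 3: the multiplicity.* For $B\in\mathcal B^i(A)$, we have
$$d_B^2/2\ge I\vee2\delta^2q,\qquad b_q\le q\log K,\qquad e^{2b_q/r}\le2^{2K/r}\le64.$$
Let $q_0=64M^2/\delta^2$ and $a_K=64\wedge K^{2q_0/r}$. If $q\ge q_0$, then $d_B^2/2\ge64I$. If $q<q_0$, then $e^{2b_q/r}\le a_K$. In both cases $e^{2b_q/r}/(d_B^2/2)\le a_K/I$.

By (2), the right side of (12) is therefore at most
$$e^{2\ell/r}\left\{\frac{a_K\Psi(L)}I+\frac{32(\ell+\log K)}{\delta^2}\right\}.$$
Multiply by $I/\Psi(L)$, and use $I\le2M^2$ and $\Psi(L)\ge L$. We find that (12) follows from
$$\frac{(1-2\eta)t}\kappa\ge e^{2\ell/r}\left\{a_K+\frac{q_0(\ell+\log K)}L\right\}.\tag{13}$$

*Step 4: conclusion.* For (a), take $\eta=1/4$ and $\kappa=t^{1/4}$. The left side of (13) is $t^{3/4}/2$. Since $L\ge\log K$, the right side is at most $Ct^{1/4}(1+\log t)$. So (13) holds for all $t$ above a constant.

For large $t$, we have
$$\mathrm P(\|Z\|^2>\kappa r)\le(3e^{-\kappa/4})^r\le3e^{-\kappa/4},$$
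and the bound in (11) is at most $8K^{1-ct}\le Ce^{-c't}$. Together with Step 1, this proves (a) for large $t$. Enlarging $C$ covers the remaining values.

For (b), take $\kappa=1+\eta$, with $\eta$ so small that the left side of (13) stays above a number greater than one. The right side tends to one, because $a_K\to1$ and $\ell=O(\log K)=o(r\wedge L)$. The law of large numbers gives $\mathrm P(\|Z\|^2>\kappa r)\to0$. The bounds (9)–(11) also vanish, which proves (b). ∎
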